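# Sharp Thresholds for the Sign of Exposure Effects under Auto-Logistic Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a spillover effect defined through the number of treated neighbors has the right sign if treatments are dependent across a network. We study the exposure-specific estimand of Liu, Zhang and Tchetgen Tchetgen (2025) under the auto-logistic propensity model that they recommend. The estimand can report harm from a treatment that helps everyone, even without confounding. We find the exact peer coefficient $\eta$ at which this becomes possible. For one-step neighborhoods and odd maximum degree $\Delta$, signs are always preserved if and only if $\Delta\tanh(|\eta|/4)\le1$, which is the boundary of Dobrushin's uniqueness condition. We also give the exact threshold for even $\Delta$. We then obtain guarantees that depend only on numbers of common neighbors, extend them to the usual exposure contrast when dependence is positive, and classify the networks that remain safe under strong dependence. The results rest on extensions of Efron's monotonicity theorem to dependent binary variables, with optimal constants.

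## 1 Introduction

Spillover effects are often reported by comparing outcomes under $k+1$ and $k$ treated neighbors. Two features of observational network data complicate this comparison: (i) neighbors are not interchangeable, and (ii) their treatments are dependent. The first means that outcomes depend on which neighbors are treated. The second means that conditioning on a larger count can make an influential neighbor *less* likely to be treated.

Liu, Zhang and Tchetgen Tchetgen (2025), hereafter LZT, allow for both features. Their Theorem 4.3 introduces an estimand that is defined even when the exposure mapping is wrong. It redraws the treatments in a unit's $K$-step neighborhood from the propensity model, given the exposure and all treatments outside the neighborhood. For that model they recommend the auto-logistic specification of Besag (1974). In this paper, we ask how large its peer coefficient $\eta$ can be before the estimand gets the sign of the spillover wrong.

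We begin with an exact answer for $K=1$. For a unit with $d$ neighbors, the comparison of $k+1$ with $k$ treated neighbors has the right sign on all networks and for all covariate effects if and only if
$$e^{|\eta|}\le\Big(1+\frac1k\Big)\Big(1+\frac1{d-1-k}\Big).$$
The underlying theorem holds for any positive treatment law and involves only the range of its conditional odds ratios.

Next, we remove the dependence on $d$. If the unit has at most $D$ neighbors in common with each of its neighbors, all its comparisons have the right sign when
$$-\frac1{D+1}\le\tanh\frac\eta4\le\frac1{D+2}.$$
The upper limit is exact for odd $D$ and the lower limit for even $D\geq2$. For the other parity, we locate the threshold to within $O(D^{-3})$. The result for $\eta\ge0$ extends to every $K$.

Finally, for $|\eta|>\log4$ we characterize the one-step neighborhoods in which signs are always preserved.

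**Related Literature.** Exposure mappings are central to Aronow and Samii (2017), and Sävje (2024) proposes using them to define effects without assuming that they are correct. The closest work to ours is Leung (2026). He shows by example that exposure contrasts can have the wrong sign under correlated assignment, and we adopt his criterion of a representation through ordered allocations. For general count exposures, his Theorem 1 gives this representation when treatments are conditionally independent, using Efron (1965). His other results concern saturation designs, base exposures that pin down the neighborhood's treatments, or restricted interference. Owusu and Avila Márquez (2026) also examine the role of independent assignment under interference. Independence corresponds to $\eta=0$, and we determine how far one can move from it.

In probability, the property we need is called the normalized matching property (Pemantle, 2000; Kahn and Neiman, 2010). It holds for independent variables and for reweightings of their law by a function of the count. It is preserved by products of blocks with log-concave counts (Harper, 1974). It also holds for strongly Rayleigh laws (Borcea, Brändén and Liggett, 2009), which are negatively dependent. Saumard and Wellner (2018) treat dependent variables in the plane. We are not aware of an earlier threshold for Ising models on general graphs. Our proofs use the induction of Feder and Mihail (1992) and a two-site version of Dobrushin's (1968) comparison argument. The main additional step is an analysis of the least favorable covariate effects through first- and second-order conditions.

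Section 2 defines the estimand, and Section 3 describes the treatment model. Section 4 states the main results, and Section 5 evaluates the thresholds. Section 6 concludes. Proofs are in the Supplementary Material.

## 2 Setup

We observe $(Y_i,A_i,L_i)$ for units $i\in[n]$ on a network with edge set $\mathcal E_n$. Here $Y_i$ is an outcome, $A_i\in\{0,1\}$ a treatment and $L_i$ a covariate vector. Potential outcomes $Y_i(\mathbf a)$ are integrable and may depend on the whole allocation $\mathbf a\in\{0,1\}^n$. We maintain the following conditions throughout.

**Assumption 2.1 (Consistency, Ignorability and Positivity).** $\mathbf Y=\mathbf Y(\mathbf A)$, and for every $\mathbf a$, $\mathbf A\perp\!\!\!\perp\mathbf Y(\mathbf a)\mid\mathbf L$ and $\mathrm P(\mathbf A=\mathbf a\mid\mathbf L)>0$ almost surely.

Let $d_i$ be the number of neighbors of $i$, and let $S_i$ be the number of them that are treated. The exposure is $T_i=(A_i,S_i)$. For $K\ge1$, let $\mathcal N_i$ be the set of units within distance $K$ of $i$, with $\mathcal N_i=[n]$ when $K=\infty$. Write $m_i(\mathbf a,\mathbf L)=\mathrm E[Y_i(\mathbf a)\mid\mathbf L]$. The estimand of LZT is
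$$\mu_i^K(b,k)=\mathrm E\Big[\sum_{x}\mathrm P\big(\mathbf A_{\mathcal N_i}=x\mid T_i=(b,k),\mathbf L,\mathbf A_{-\mathcal N_i}\big)\,m_i(x,\mathbf A_{-\mathcal N_i},\mathbf L)\Big].\tag{1}$$
We study the spillover contrasts
$$\mathrm{IE}_i^K(b,k)=\mu_i^K(b,k+1)-\mu_i^K(b,k),\qquad b\in\{0,1\},\quad 0\le k<d_i.$$
For $K=\infty$, this is the usual covariate-adjusted exposure contrast.

**Definition 2.1.** The contrast is *sign preserving* if
$$\mathrm{IE}_i^K(b,k)=\mathrm E[Y_i(\mathbf A^+)-Y_i(\mathbf A^-)]$$
for random allocations $\mathbf A^-\le\mathbf A^+$ that agree outside $\mathcal N_i$ and have exposures $(b,k)$ and $(b,k+1)$. Given $\mathbf L$, these must be drawn independently of the potential outcomes, from a law determined by the treatment process alone. The contrast *admits a sign reversal* if it is negative for some outcome $Y_i(\mathbf a)$ that is strictly increasing in the treatments of $i$ and its neighbors and depends on no others.

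A sign-preserving contrast admits no reversal. For $K=1$, it is an average effect of treating exactly one more neighbor.

For laws on a Boolean cube, write $\nu\preceq\nu'$ if every increasing function has at least as large a mean under $\nu'$ as under $\nu$. We call the conditional law of $\mathbf A_{\mathcal N_i\setminus\{i\}}$ given $(A_i=b,\mathbf A_{-\mathcal N_i},\mathbf L)$ the *local treatment law*.

**Proposition 2.1.** *We have*
$$\mu_i^K(b,k)=\mathrm E\left[\frac{1\{T_i=(b,k)\}\,Y_i}{\mathrm P(T_i=(b,k)\mid\mathbf L,\mathbf A_{-\mathcal N_i})}\right].$$
*If the local treatment law $\nu$ satisfies $\nu(\cdot\mid S_i=k)\preceq\nu(\cdot\mid S_i=k+1)$ almost surely, then $\mathrm{IE}_i^K(b,k)$ is sign preserving.*

**Remark 2.1.** LZT augment this weighting formula with a regression on the other units' outcomes. We do not use that term, because it need not have mean zero when those outcomes respond to treatment. For example, take two linked units treated by fair coins, with $Y_1=Y_2=A_1+\varepsilon$ and independent standard normal $\varepsilon$. The regression for unit 1 equals $Y_2$, so the augmented moment equals $1/2$ at every exposure, while (1) equals $b$. Our results concern the estimand (1) itself.

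## 3 Dependence in the Treatment Process

Let $\nu$ be a strictly positive law on $\{0,1\}^V$. Write $|x|=\sum_jx_j$ and $\nu_k=\nu(\cdot\mid|x|=k)$. For $j\ne l$, define
$$\lambda_{jl}(x)=\log\frac{\nu(x^{11})\nu(x^{00})}{\nu(x^{10})\nu(x^{01})},\qquad t_{jl}=\tanh\Big(\frac14\max_x|\lambda_{jl}(x)|\Big),$$
where $x^{uv}$ is $x$ with $(x_j,x_l)$ set to $(u,v)$. Put $t_{jj}=0$. We call $\nu$ *attractive* if all its conditional log odds ratios $\lambda_{jl}(x)$ are nonnegative. For $\lambda\geq0$,
$$\max_y\{\operatorname{expit}(y+\lambda)-\operatorname{expit}(y)\}=\tanh(\lambda/4).\tag{2}$$
Hence switching $x_l$ changes $\nu(x_j=1\mid x_{-j})$ by at most $t_{jl}$.

**Assumption 3.1 (Auto-Logistic Treatment).** For some $\eta\in\mathbb R$ and arbitrary functions $G_j$,
$$\mathrm P(\mathbf A=\mathbf a\mid\mathbf L)\propto\exp\Big\{\sum_ja_jG_j(\mathbf L)+\eta\sum_{\{j,l\}\in\mathcal E_n}a_ja_l\Big\}.$$

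Let $H_i^K$ be the subnetwork induced on $\mathcal N_i\setminus\{i\}$. Under Assumption 3.1, the local treatment law has $\lambda_{jl}=\eta$ on the edges of $H_i^K$ and $\lambda_{jl}=0$ elsewhere. Covariates and outside treatments affect only its linear terms.

**Example 3.1.** Consider four units. Unit $i$ has neighbors $1$, $2$ and $g$, and the only other edge joins $1$ and $2$. Let $G_1=G_2=0$, $G_g=\eta/2$ and $Y_i(\mathbf a)=a_g$. Then
$$\mu_i^K(b,1)=\frac{e^{\eta/2}}{2+e^{\eta/2}},\qquad\mu_i^K(b,2)=\frac{2}{2+e^{\eta/2}}.$$
For large $\eta$, a single treated neighbor is usually $g$, while two treated neighbors are usually $1$ and $2$. The contrast is negative when $e^\eta>4$, and it tends to $-1$ as $\eta\to\infty$.

## 4 Main Results

### 4.1 The Exact Threshold for a Given Degree

The comparisons $\nu_0\preceq\nu_1$ and $\nu_{d-1}\preceq\nu_d$ hold for every positive law on $\{0,1\}^d$. The next theorem settles the others. For integers $u,v\ge1$, let
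$$c(u,v)=\log(1+1/u)+\log(1+1/v).$$

**Theorem 4.1 (Range of Odds Ratios).** *Let $1\le k\le d-2$ and $\eta_-\le\eta_+$. Every positive law on $\{0,1\}^d$ whose conditional log odds ratios lie in $[\eta_-,\eta_+]$ satisfies $\nu_k\preceq\nu_{k+1}$ if and only if*
$$\eta_+-\eta_-\le c(k,d-1-k).$$

The theorem allows interactions of any order and of both signs. It requires no Markov property and places no bounds on individual treatment probabilities.

For $\Delta\ge3$, define
$$\eta_\Delta=\begin{cases}2\log\dfrac{\Delta+1}{\Delta-1},&\Delta\text{ odd},\\[2mm]\log\dfrac{\Delta+2}{\Delta-2},&\Delta\text{ even}.\end{cases}$$

**Corollary 4.1.** *Suppose Assumption 3.1 holds.*

1. *If $1\le k\le d_i-2$ and $|\eta|\le c(k,d_i-1-k)$, then $\mathrm{IE}_i^1(b,k)$ is sign preserving. For every larger $|\eta|$, it admits a reversal on some network of $d_i+1$ units with all $G_j=0$.*
2. *All one-step contrasts are sign preserving, on all networks of maximum degree at most $\Delta$ and for all $G_j$, if and only if $|\eta|\le\eta_\Delta$.*

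**Remark 4.1.** For odd $\Delta$, the last condition reads $\Delta\tanh(|\eta|/4)\le1$. Its strict version is Dobrushin's condition, taken uniformly over the $G_j$. A standard sufficient condition for weak dependence therefore has the same boundary as the causal interpretation of the estimand.

### 4.2 Thresholds That Do Not Depend on the Degree

The examples behind Corollary 4.1 contain a neighbor of $i$ who is linked to almost all the others. The next two theorems show that only links among the redrawn units matter, however many such units there are.

**Theorem 4.2 (Positive Dependence).** *Let $\nu$ be an attractive law on $\{0,1\}^W$ such that*
$$\sum_lt_{jl}+2\max_lt_{jl}\le1\quad\text{for all }j.\tag{3}$$
*For any $V\subseteq W$, the count $S=\sum_{j\in V}x_j$ has a log-concave distribution, and $\nu(\cdot\mid S=k)\preceq\nu(\cdot\mid S=k+1)$ for all $0\le k<|V|$.*

**Theorem 4.3 (Negative Dependence).** *Let $\nu(x)\propto\exp\{\sum_jh_jx_j+\sum_{j<l}\eta_{jl}x_jx_l\}$ on $\{0,1\}^V$, with all $\eta_{jl}\le0$ and*
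$$\sum_lt_{jl}+\max_lt_{jl}\le1\quad\text{for all }j.\tag{4}$$
*Then $\nu_k\preceq\nu_{k+1}$ for all $0\le k<|V|$.*

**Corollary 4.2.** *Suppose Assumption 3.1 holds and $H_i^K$ has maximum degree at most $D$, where $D\geq1$. All contrasts $\mathrm{IE}_i^K(b,k)$ are sign preserving in either of the following cases:*

1. *$\eta\ge0$ and $(D+2)\tanh(\eta/4)\le1$, for any $1\le K\le\infty$;*
2. *$\eta\le0$ and $(D+1)\tanh(|\eta|/4)\le1$, for $K=1$.*

*Some such network admits a reversal if $\eta>\eta_{D+2}$, or if $D\ge2$ and $\eta<-\eta_{D+1}$. In particular, the first bound is exact for odd $D$ and the second for even $D$.*

For $K=1$, the degree of $j$ in $H_i^1$ is the number of common neighbors of $i$ and $j$. For $K=\infty$, one can take $D=\Delta$. Thus, under positive dependence, the threshold for the usual exposure contrast on networks of maximum degree $\Delta$ is $4/\Delta+O(\Delta^{-2})$.

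For one-step contrasts and $\eta\geq0$, the maximum degree can be replaced by the largest adjacency eigenvalue $\rho(H_i^1)$. This is never larger, and it equals $\sqrt D$ for a star with $D$ leaves.

**Proposition 4.1.** *Under Assumption 3.1, all contrasts $\mathrm{IE}_i^1(b,k)$ are sign preserving if $\eta\ge0$ and $\{\rho(H_i^1)+2\}\tanh(\eta/4)\le1$.*

### 4.3 Strong Dependence

A graph is *complete multipartite* if its complement is a disjoint union of cliques.

**Theorem 4.4 (Classification).** *Under Assumption 3.1, all contrasts $\mathrm{IE}_i^1(b,k)$ are sign preserving for all $G_j$ in either of the following cases:*

1. *$\eta\ge0$ and $H_i^1$ is complete multipartite;*
2. *$\eta\le0$ and $H_i^1$ is a disjoint union of cliques.*

*If $|\eta|>\log4$ and neither case applies, then $\mathrm{IE}_i^1(b,1)$ admits a reversal for some constants $G_j$.*

**Remark 4.2.** On a triangle-free network, the one-step contrasts are sign preserving for every $\eta$. This is a benefit of conditioning on outside treatments, as LZT do, and it fails for $K\ge2$. Let $i$ have three unlinked neighbors $1,2,g$, give $1$ and $2$ another $r$ common neighbors, and set all $G_j=0$. Summing out these $r$ units gives $A_1$ and $A_2$ the odds ratio $\{1+\tanh^2(\eta/2)\}^r$. For any $\eta\ne0$, this exceeds $4$ when $r$ is large. Lemma B.1(i) then shows that the contrast at $k=1$ is negative for $Y_i(\mathbf a)=a_g$.

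## 5 Numerical Illustration

Table 1 evaluates Corollary 4.2 for one-step contrasts, using Theorem 4.4 for the lower end of the first row. The entries are exact and apply to units of any degree.

| Common neighbors $D$ | Signs preserved for $e^\eta$ in | Reversal possible below | Reversal possible above |
|---|---|---|---|
| 1 | $(0,\ 4]$ | never | $4$ |
| 2 | $[1/4,\ 25/9]$ | $1/4$ | $3$ |
| 3 | $[9/25,\ 9/4]$ | $1/3$ | $9/4$ |
| 4 | $[4/9,\ 49/25]$ | $4/9$ | $2$ |
| 5 | $[25/49,\ 16/9]$ | $1/2$ | $16/9$ |

Table 1: Thresholds for the conditional odds ratio between the treatments of linked units.

The simulations of LZT use a peer coefficient of $0.1$ and degrees of at most 10. Since $12\tanh(0.025)<0.3$, their treatment process preserves signs for every $K$. At maximum degree 10, one-step reversals become possible exactly when the odds ratio leaves $[2/3,\,3/2]$.

## 6 Conclusion

We have determined how much dependence among treatments a count-based spillover contrast can tolerate. The conditions involve only the network and the propensity model, so they can be assessed before outcomes are examined. When they fail, one can average the configuration-specific estimands of LZT uniformly over configurations with a given count. This preserves signs, but it brings back the large weights that exposure mappings are meant to avoid.

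Two questions remain open. We have not closed the gap of order $D^{-3}$ in Corollary 4.2 for the remaining parity. For interactions of mixed sign, we have the exact bound of Theorem 4.1 but no bound that is free of the degree.

---

# SUPPLEMENTARY MATERIAL

## A Notation and Cited Results

Laws on a full cube are strictly positive, and $\nu[f]$ denotes a mean. The *tilt* of $\nu$ by $h\in\mathbb R^V$ is $\nu^h(x)\propto e^{h\cdot x}\nu(x)$. The law of $x_{-j}$ given $x_j=b$ is $\nu^{j,b}$. A count subscript is always applied last. Tilting and fixing coordinates create no new conditional odds ratios, so they preserve attractiveness, (3) and (4).

Define
$$p_{j,k}=\nu_k[x_j],\qquad r_k(\nu)=\log\frac{\nu(|x|=k+1)}{\nu(|x|=k)},\qquad\phi_j(x_{-j})=\frac{\nu(x_j=1\mid x_{-j})}{\nu(x_j=0\mid x_{-j})}.$$
For $1\le k\le|V|-1$ and $\gamma\in\mathbb R^V$, let
$$\ell_k^\gamma(\nu)=r_{k-1}(\nu^\gamma)-r_k(\nu),\qquad\ell_k=\ell_k^0,\qquad\delta_{j,k}=\log\frac{\nu_k^{j,0}[\phi_j]}{\nu_{k-1}^{j,0}[\phi_j]}.$$
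The count is log-concave exactly when all $\ell_k\ge0$. A tilt with equal coordinates changes neither $\nu_k$ nor $\ell_k^\gamma$.

We use four classical facts.

* **(F1)** If $\nu\preceq\nu'$, there are $X\sim\nu$ and $X'\sim\nu'$ with $X\le X'$ (Strassen, 1965).
* **(F2)** A product law on $u+v$ coordinates has $\ell_u\ge c(u,v)$. These are Newton's inequalities.
* **(F3)** A vector of independent integer variables with log-concave distributions, conditioned on its sum, is stochastically increasing in that sum (Efron, 1965).
* **(F4)** Marginals of an attractive law are attractive (Karlin and Rinott, 1980). Under such a law, $\nu[f\mid x_V]$ is increasing in $x_V$ for every increasing $f$ (Holley, 1974).

## B Mathematical Proofs

The four lemmas used below are stated and proved in Section B.7.

### B.1 Proof of Proposition 2.1

Assumption 2.1 gives $\mathrm E[Y_i\mid\mathbf A,\mathbf L]=m_i(\mathbf A,\mathbf L)$. Conditioning the weighted outcome on $(\mathbf L,\mathbf A_{-\mathcal N_i})$ then yields (1).

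For the second claim, draw the outside treatments from their law given $\mathbf L$ and use them in both allocations. Set the treatment of $i$ to $b$. Draw the remaining treatments from the coupling in (F1). The couplings form a polytope, so the lexicographically smallest one is a measurable choice. By (1), $\mathrm E[Y_i(\mathbf A^-)]=\mu_i^K(b,k)$ and $\mathrm E[Y_i(\mathbf A^+)]=\mu_i^K(b,k+1)$. ∎

### B.2 Proof of Theorem 4.1 and Corollary 4.1

*Sufficiency.* Call a law admissible if its conditional log odds ratios lie in $[\eta_-,\eta_+]$. Let $P(u,v)$ be the statement that $\nu_u\preceq\nu_{u+1}$ for every admissible law on $u+v+1$ coordinates. It is trivial if $u=0$ or $v=0$.

Let $u,v\ge1$ and $\eta_+-\eta_-\le c(u,v)$. Since $c$ is decreasing in each argument, we may assume by induction that $P(u',v')$ holds for all other pairs with $u'\le u$ and $v'\le v$.

We first show that every admissible law $\omega$ on $u+v$ coordinates satisfies
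$$\ell_u(\omega)\ge c(u,v)-\eta_+.\tag{5}$$
By Lemma B.3 with $\gamma=0$, it suffices to bound $\ell=\ell_{u'}(\omega')$ for a minimizing reduction $(\omega',u')$. This law has $m=u'+v'$ coordinates, with $1\le u'\le u$ and $1\le v'\le v$. Its means at levels $u'-1$, $u'$ and $u'+1$ are $p-q$, $p$ and $p+q$, where $\sum_jp_j=u'$ and $\sum_jq_j=1$.

By $P(u'-1,v'-1)$ and Lemma B.1(iii), $\delta_{j,u'}\le\eta_+$. Lemma B.1(ii) therefore gives
$$q_j+q_j^2\le(e^{\ell+\eta_+}-1)\,p_j(1-p_j)\quad\text{for all }j.$$
Sum over $j$. The left side is at least $1+1/m$, and $\sum_jp_j(1-p_j)\le u'v'/m$. Hence
$$e^{\ell+\eta_+}\ge1+\frac{m+1}{u'v'}=e^{c(u',v')}\ge e^{c(u,v)},$$
which proves (5).

Now let $\nu$ be admissible on $u+v+1$ coordinates. By $P(u-1,v)$ and Lemma B.1(iii), $\delta_{j,u}\ge\eta_-$. Lemma B.1(i) and (5), applied to $\nu^{j,0}$, give
$$\operatorname{logit}p_{j,u+1}-\operatorname{logit}p_{j,u}\ge c(u,v)-\eta_++\eta_-\ge0.$$
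Lemma B.2, together with $P(u,v-1)$ and $P(u-1,v)$, yields $P(u,v)$.

*Necessity.* Fix a coordinate $g$, write $N=|x_{-g}|$, and take
$$\nu(x)\propto\exp\Big\{\eta_+\binom N2+\eta_-x_gN\Big\}.\tag{6}$$
This law is admissible. It has $\delta_{g,k}=\eta_-$ and $\ell_k(\nu^{g,0})=c(k,d-1-k)-\eta_+$. If the condition of the theorem fails, Lemma B.1(i) gives $p_{g,k+1}<p_{g,k}$.

*The corollary.* Sufficiency in part 1 follows from Proposition 2.1, because the local log odds ratios lie in $\{0,\eta\}$.

For necessity, use only $i$ and its $d$ neighbors, with all $G_j=0$. If $\eta>0$, link all pairs of neighbors other than $g$. If $\eta<0$, link $g$ to every other neighbor. Up to a constant tilt, the local law is (6), with $(\eta_-,\eta_+)=(0,\eta)$ or $(\eta,0)$. For $Y_i(\mathbf a)=a_g+\epsilon\sum_ja_j$, the contrast equals $p_{g,k+1}-p_{g,k}+\epsilon$. This is negative for small $\epsilon>0$, for every $K$.

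Part 2 follows because the minimum of $c(u,v)$ subject to $u+v\le\Delta-1$ is attained at $u=\lfloor(\Delta-1)/2\rfloor$, $v=\lceil(\Delta-1)/2\rceil$, and equals $\eta_\Delta$. ∎

### B.3 Proof of Theorem 4.2

It suffices to treat $V=W$. Indeed, the marginal on $V$ is attractive and satisfies (3) by Lemma B.4, and (F4) extends the stochastic comparison from $x_V$ to the whole vector.

We prove both conclusions by induction on $m=|V|$. They are trivial for $m\leq1$.

*Step 1: monotonicity.* Let $1\le k\le m-2$. The induction hypothesis gives $\ell_k(\nu^{j,0})\ge0$. With Lemma B.1(iii), it also gives $\delta_{j,k}\ge0$. Thus $p_{j,k}\le p_{j,k+1}$ by Lemma B.1(i), and Lemma B.2 gives $\nu_k\preceq\nu_{k+1}$.

*Step 2: a critical law.* Suppose $\ell_k(\nu)<0$ for some $k$. For $s\in[0,1]$, let $\nu_{(s)}(x)\propto\nu(x)^s$ and
$$\Psi(s)=\inf_h\ell_k\big((\nu_{(s)})^h\big).$$
Changing $s$ by $\epsilon$ changes each unnormalized log weight by at most $|\epsilon|\max_x|\log\nu(x)|$, whatever $h$ is. Hence $\Psi$ is Lipschitz. We have $\Psi(0)>0$ by (F2), and $\Psi(1)<0$. So $\Psi(s)=0$ for some $s\in(0,1)$.

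Take a minimizing reduction $\omega$ of $\nu_{(s)}$ from Lemma B.3, and relabel its level as $k$. It has at most $m$ coordinates, is attractive, satisfies (3) strictly, and has $\ell_k(\omega)=0$. Step 1 and the induction hypothesis give $q_j\ge0$. Lemma B.3 then gives
$$M_{jl}\ge0,\qquad\sum_lM_{jl}=2q_j.\tag{7}$$
Since $\ell_k(\omega)=0$, a constant tilt makes the counts $k-1$, $k$ and $k+1$ equally likely. We apply this tilt.

*Step 3: leaving one coordinate out of the count.* Fix $j$, and let $\tilde\omega$ be the marginal law of $x_{-j}$. Splitting according to $x_j$ and using the three equal probabilities gives
$$\begin{aligned}(1+q_j)\,\tilde\omega_k&=(p_j+q_j)\,\omega_k^{j,1}+(1-p_j)\,\omega_k^{j,0},\\(1+q_j)\,\tilde\omega_{k-1}&=p_j\,\omega_{k-1}^{j,1}+(1-p_j+q_j)\,\omega_{k-1}^{j,0}.\end{aligned}\tag{8}$$
Let $Q=(1+q_j)(\tilde\omega_k-\tilde\omega_{k-1})$. For $l\ne j$,
$$Q[x_l]=(\omega_{k+1}-\omega_k)[x_jx_l]+(\omega_k-\omega_{k-1})[(1-x_j)x_l]=M_{jl}+q_l.$$
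Let $\pi_j(x_{-j})=\omega(x_j=1\mid x_{-j})$. Then $\tilde\omega_k[\pi_j]$ is the probability that $x_j=1$ given $|x_{-j}|=k$, which is $(p_j+q_j)/(1+q_j)$. Likewise, $\tilde\omega_{k-1}[\pi_j]=p_j/(1+q_j)$. Hence $Q[\pi_j]=q_j$.

By (2), the function $\psi_j=\sum_lt_{jl}x_l-\pi_j$ is increasing, where $t_{jl}$ now refers to $\omega$. Lemma B.4 and the induction hypothesis give $\tilde\omega_{k-1}\preceq\tilde\omega_k$, so $Q[\psi_j]\ge0$. With (7), this yields
$$q_j\le\sum_lt_{jl}(q_l+M_{jl})\le\sum_lt_{jl}q_l+2q_j\max_lt_{jl}.\tag{9}$$
Choose $j$ to maximize $q_j$, which is then positive because $\sum_lq_l=1$. Inequality (9) contradicts the strict form of (3). ∎

### B.4 Proof of Theorem 4.3

Stochastic order is preserved under limits. By shrinking the $\eta_{jl}$ slightly, we may therefore assume that (4) is strict. We prove by induction on $|V|$ that $\nu_k\preceq\nu_{k+1}$ and that $p_{g,k}<p_{g,k+1}$ for all $g$. Both claims are immediate for $k=0$ and $k=|V|-1$. For the other $k$, Lemma B.2 reduces the first claim to the second.

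Fix $g$ and put $\gamma=(\eta_{gj})_{j\ne g}$. Since $\nu^{g,1}=(\nu^{g,0})^\gamma$, Lemma B.1(i) gives
$$\operatorname{logit}p_{g,k+1}-\operatorname{logit}p_{g,k}=\ell_k^\gamma(\nu^{g,0}).$$
On the coordinates other than $g$, define
$$\omega_{(s)}(x)\propto\exp\Big\{s\sum_{j<l}\eta_{jl}x_jx_l\Big\},\qquad\Psi(s)=\inf_h\ell_k^\gamma\big((\omega_{(s)})^h\big),\qquad0\le s\le1.$$
The vector $\gamma$ is not scaled. As in Section B.3, $\Psi$ is Lipschitz. It suffices to show that $\Psi(1)>0$.

For each $s$, the induction hypothesis applies to a minimizing reduction of $\omega_{(s)}$ and gives $q_j>0$ for all $j$. Lemma B.3 then gives $z_j\ge0$ and $M_{jl}\ge0$.

*Step 1: $\Psi$ is nondecreasing.* Fix $s\in(0,1)$ and a minimizing reduction $(\omega,k')$. Let $f=\sum_{j<l}\eta_{jl}x_jx_l$, summed over its free coordinates. The law proportional to $\omega e^{\epsilon f}$ is a reduction of $\omega_{(s+\epsilon)}$, because interactions with fixed coordinates are tilts. Its value of $\ell_{k'}^\gamma$ is therefore at least $\Psi(s+\epsilon)$, with equality at $\epsilon=0$. If $\Psi$ is differentiable at $s$, the two derivatives must agree. By (10) below,
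$$\Psi'(s)=-\sum_{j<l}\eta_{jl}M_{jl}\ge0.$$
Since $\Psi$ is Lipschitz, $\Psi(1)\ge\Psi(0)$.

*Step 2: $\Psi(0)>0$.* At $s=0$, a minimizing reduction $\omega$ is a product law, so each $\phi_j$ is constant. Relabel its level as $k$. The identity
$$\omega(x_j=1,|x|=k+1)=\phi_j\,\omega(x_j=0,|x|=k)$$
and its analogue for $\omega^\gamma$ give
$$e^{r_k(\omega)}=\phi_j\frac{1-p_j}{p_j+q_j},\qquad e^{r_{k-1}(\omega^\gamma)}=\phi_je^{\gamma_j}\frac{1-p_j+z_j}{p_j+q_j-z_j}.$$
Consequently,
$$e^{\Psi(0)+|\gamma_j|}=\Big(1+\frac{z_j}{1-p_j}\Big)\Big(1+\frac{z_j}{p_j+q_j-z_j}\Big)\ge\Big(\frac{1+q_j+z_j}{1+q_j-z_j}\Big)^2.$$
The inequality uses convexity of $y\mapsto\log(1+z_j/y)$, as the two denominators are positive and sum to $1+q_j-z_j$.

If $\Psi(0)\le0$, it follows that $z_j\le(1+q_j)t_{gj}$ for every free coordinate $j$. Both $z$ and $q$ are probability vectors. Summing gives $1\le\sum_jt_{gj}+\max_jt_{gj}$, contrary to the strict form of (4). ∎

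### B.5 Proof of Corollary 4.2 and Proposition 4.1

For the corollary, apply Theorem 4.2 or 4.3 to the local treatment law, with $V$ the set of neighbors of $i$, and use Proposition 2.1. The reversals come from the networks of Section B.2, with $d=D+2$ for $\eta>0$ and $d=D+1$ for $\eta<0$. In both, $H_i^K$ has maximum degree $D$. Exactness follows from $\eta_\Delta=4\operatorname{artanh}(1/\Delta)$ for odd $\Delta$.

For the proposition, put $t=\tanh(\eta/4)$. Repeat the induction of Section B.3 in the class of auto-logistic laws with $\eta\geq0$ on graphs $H$ satisfying $\{\rho(H)+2\}t\le1$. This class is closed under tilting and fixing coordinates. Taking a power $s<1$ keeps a law in the class and makes the inequality strict.

Within the induction, closure under marginalization was used only to show $Q[\psi_j]\ge0$, which we now prove directly. By (8),
$$Q=p_j(\omega_k^{j,1}-\omega_{k-1}^{j,1})+(1-p_j+q_j)(\omega_k^{j,0}-\omega_{k-1}^{j,0})+q_j(\omega_k^{j,1}-\omega_k^{j,0}).$$
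The first two terms are nonnegative on $\psi_j$ by induction. Both $\psi_j$ and the density of $\omega_k^{j,1}$ relative to $\omega_k^{j,0}$ are increasing functions of the number of treated neighbors of $j$. Their covariance is therefore nonnegative, and so is the third term on $\psi_j$.

Thus (9) holds for every $j$. Let $H$ and $t$ now refer to $\omega$. Multiplying (9) by $q_j$ and summing gives $\|q\|_2^2\le t\{\rho(H)+2\}\|q\|_2^2$, a contradiction. ∎

### B.6 Proof of Theorem 4.4

When $|x|=k$, the numbers of treated edges in a graph and in its complement add to $\binom k2$. Replacing the graph by its complement and $\eta$ by $-\eta$ therefore leaves every $\nu_k$ unchanged. So case 1 follows from case 2.

In case 2, different cliques are independent. Within a clique, the law is a product law multiplied by $\exp\{\eta\binom N2\}$, where $N$ is the clique's count. This count is log-concave by (F2) and $\eta\le0$. By (F3), the vector of clique counts is stochastically increasing in its total. Given the counts, each clique follows a product law conditioned on its sum, which is stochastically increasing in that sum by (F3) again. Hence $\nu_k\preceq\nu_{k+1}$, and Proposition 2.1 applies.

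Now suppose neither case applies. A graph that is not a disjoint union of cliques contains an induced path on three vertices. So there are neighbors $j,g,l$ of $i$ that induce a path with center $g$, in $H_i^1$ if $\eta<0$ and in its complement if $\eta>0$.

Set $G_u=0$ for $u\in\{i,j,g,l\}$ and $G_u=-B$ otherwise. As $B\to\infty$, the probability that $\mathbf A_{-\mathcal N_i}=\mathbf 0$ tends to one. Given this event and $S_i\in\{1,2\}$, the treated neighbors lie in $\{j,g,l\}$ with probability tending to one. For $Y_i(\mathbf a)=a_g$, we obtain
$$\mathrm{IE}_i^1(b,1)\longrightarrow\frac{2}{2+e^{|\eta|}}-\frac13.$$
The limit is negative when $|\eta|>\log4$. Fix a large $B$, and add to the outcome a small multiple of the sum of the treatments of $i$ and its neighbors. ∎

### B.7 Technical Lemmas and Their Proofs

**Lemma B.1.** *Let $\nu$ have $m$ coordinates, and let $1\le k\le m-1$.*

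*(i) If $k\le m-2$, then*
$$\operatorname{logit}p_{j,k+1}-\operatorname{logit}p_{j,k}=r_{k-1}(\nu^{j,1})-r_k(\nu^{j,0})=\ell_k(\nu^{j,0})+\delta_{j,k}.$$

*(ii) We have*
$$\frac{p_{j,k+1}(1-p_{j,k-1})}{p_{j,k}(1-p_{j,k})}=\exp\{\ell_k(\nu)+\delta_{j,k}\}.$$

*(iii) If $\nu_{k-1}^{j,0}\preceq\nu_k^{j,0}$ and all $\lambda_{jl}(x)$ lie in $[\eta_-,\eta_+]$, then $\delta_{j,k}\in[\eta_-,\eta_+]$.*

*Proof.* Write $Z_k=\nu(|x|=k)$ and $Z_k^b=\nu(x_j=b,|x_{-j}|=k)$. Then
$$p_{j,k}=\frac{Z_{k-1}^1}{Z_k},\qquad1-p_{j,k}=\frac{Z_k^0}{Z_k},\qquad e^{\delta_{j,k}}=\frac{Z_k^1Z_{k-1}^0}{Z_k^0Z_{k-1}^1}.$$
Substitution gives (i) and (ii). For (iii), the coupled vectors $X\le X'$ in (F1) differ in exactly one coordinate. Hence $e^{\eta_-}\phi_j(X)\le\phi_j(X')\le e^{\eta_+}\phi_j(X)$, and we take expectations. ∎

The next lemma is the argument of Feder and Mihail (1992), applied to two consecutive levels.

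**Lemma B.2.** *Let $1\le k\le|V|-2$. Suppose that for every $j$,*
$$p_{j,k}\le p_{j,k+1},\qquad\nu_k^{j,0}\preceq\nu_{k+1}^{j,0},\qquad\nu_{k-1}^{j,1}\preceq\nu_k^{j,1}.$$
*Then $\nu_k\preceq\nu_{k+1}$.*

*Proof.* Let $f$ be increasing. Under $\nu_k$, the covariances of $f$ with the coordinates sum to zero. So for some $j$, the means $f_b=\nu_k[f\mid x_j=b]$ satisfy $f_1\ge f_0$. Then
$$\nu_k[f]=p_{j,k}f_1+(1-p_{j,k})f_0\le p_{j,k+1}f_1+(1-p_{j,k+1})f_0\le\nu_{k+1}[f].\qquad∎$$

Let $1\le k\le|V|-1$. A *reduction* of $(\nu,k)$ is a pair $(\omega,k-u)$ obtained by fixing $u\le k-1$ coordinates at one, fixing at most $|V|-k-1$ coordinates at zero, and tilting the rest. It is allowed to fix no coordinates. The vector $\gamma$ is restricted to the free coordinates.

**Lemma B.3 (Least Favorable Tilt).** *Fix $\gamma$. The infimum of $\ell_k^\gamma(\nu^h)$ over $h$ equals the minimum of $\ell_{k'}^\gamma(\omega)$ over all reductions $(\omega,k')$, and this minimum is attained.*

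*For a minimizing reduction, relabel $k'$ as $k$ and put*
$$\sigma=\omega_{k+1}-\omega_k-\omega_k^\gamma+\omega_{k-1}^\gamma,\qquad M_{jl}=\sigma[x_jx_l].$$

*(i) The mean vectors of $\omega_k$, $\omega_{k+1}$, $\omega_{k-1}^\gamma$ and $\omega_k^\gamma$ have the form $p$, $p+q$, $p-z$ and $p+q-z$, where $\sum_jq_j=\sum_jz_j=1$.*

*(ii) If $\gamma=0$, then $z=q$ and $\sum_lM_{jl}=2q_j$.*

*(iii) If all $q_j>0$, or if $\gamma=0$ and all $q_j\ge0$, then all $z_j\ge0$ and all $M_{jl}\ge0$.*

*Proof.* Suppose a sequence of tilts converges in $[-\infty,\infty]^V$. Let $P$ and $N$ be the sets of coordinates tending to $+\infty$ and $-\infty$. Divide all weights $e^{h\cdot x}\nu(x)$ by $\exp\sum_{j\in P}h_j$. The weights converge, and the limit is positive exactly when $x=1$ on $P$ and $x=0$ on $N$. If $|P|\le k-1$ and $|N|\le|V|-k-1$, then $\ell_k^\gamma(\nu^h)$ converges to the value of the corresponding reduction. Every reduction arises in this way, so none has a value below the infimum.

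Order the coordinates of $h$ as $h_{(1)}\ge h_{(2)}\ge\cdots$. Uniformly in $h$,
$$\log\sum_{|x|=k}e^{h\cdot x}\nu(x)=h_{(1)}+\dots+h_{(k)}+O(1),$$
and the same holds with $\nu^\gamma$ in place of $\nu$. Therefore
$$\ell_k^\gamma(\nu^h)=h_{(k)}-h_{(k+1)}+O(1).$$
The infimum is thus finite. Take a minimizing sequence and shift it so that $h_{(k)}=0$. Then $h_{(k+1)}$ is bounded. A subsequence converges in $[-\infty,\infty]^V$ with $|P|\le k-1$ and $|N|\le|V|-k-1$, which proves attainment.

For any function $f$, let $\omega_{[\epsilon]}\propto\omega e^{\epsilon f}$. Differentiating the four log probabilities in $\ell_k^\gamma$ gives
$$\frac{d}{d\epsilon}\,\ell_k^\gamma(\omega_{[\epsilon]})\Big|_{\epsilon=0}=-\sigma[f].\tag{10}$$
Tilts of $\omega$ are reductions, so $h\mapsto\ell_k^\gamma(\omega^h)$ is minimized at zero. Hence $\sigma[x_j]=0$ for all $j$. This gives (i) and $M_{jj}=0$.

If $\gamma=0$, then $p+q-z=p$, so $z=q$. Moreover,
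$$\sum_lM_{jl}=(k+1)(p_j+q_j)-2kp_j+(k-1)(p_j-q_j)=2q_j.$$
This proves (ii).

The Hessian of $h\mapsto\ell_k^\gamma(\omega^h)$ at zero is positive semidefinite. It equals
$$\mathrm{Cov}_{\omega_k}(x)+\mathrm{Cov}_{\omega_k^\gamma}(x)-\mathrm{Cov}_{\omega_{k+1}}(x)-\mathrm{Cov}_{\omega_{k-1}^\gamma}(x).$$
By (i), its $(j,l)$ entry is $q_jz_l+q_lz_j-M_{jl}$. The diagonal gives $q_jz_j\ge0$, so $z\ge0$ under either hypothesis of (iii). The $2\times2$ principal minors give
$$M_{jl}\ge q_jz_l+q_lz_j-2\sqrt{q_jz_jq_lz_l}=\big(\sqrt{q_jz_l}-\sqrt{q_lz_j}\big)^2\ge0.\qquad∎$$

**Lemma B.4.** *Every marginal of an attractive law satisfying (3) is attractive and satisfies (3).*

*Proof.* Attractiveness is (F4). It suffices to sum out one coordinate $v$. Denote the resulting coefficients by $\tilde t_{jl}$.

Fix distinct $j,l\neq v$. Condition on all coordinates other than $j,l,v$, at values that attain $\tilde t_{jl}$. For $w\in\{j,v\}$, let
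$$\beta_w=\mathrm P(x_w=1\mid x_l=1)-\mathrm P(x_w=1\mid x_l=0).$$
By (2), we can tilt $x_j$ so that $\beta_j=\tilde t_{jl}$. By (F4) and (F1), the two conditional laws of $(x_j,x_v)$ have an ordered coupling. Averaging the full conditional probabilities of $x_j$ and $x_v$ over this coupling gives
$$\beta_j\le t_{jl}+t_{jv}\beta_v,\qquad\beta_v\le t_{vl}+t_{jv}\beta_j.$$
Hence $(1-t_{jv}^2)\,\tilde t_{jl}\le t_{jl}+t_{jv}t_{vl}$.

For any $w\notin\{j,v\}$, applying (3) at $j$ and at $v$ now gives
$$(1-t_{jv}^2)\Big(\sum_{l\ne j,v}\tilde t_{jl}+2\tilde t_{jw}\Big)\le(1-t_{jv})+t_{jv}(1-t_{jv})=1-t_{jv}^2.\qquad∎$$
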